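# An Information Limit for Globally Corrected GNN Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected propagation alternates neighbor averaging with a global rank-one update. In the binary Contextual Stochastic Block Model (CSBM), each such layer is known to lower the feature signal-to-noise ratio (SNR) needed for exact recovery. We prove a converse for all networks that read the graph through finite-precision aggregation, allowing arbitrary nonlinearities, attention, and unlimited global computation. In an explicit range of widths and depths, exact recovery in $k$ layers requires feature SNR at least $(c/(\gamma\sqrt{np}))^k\sqrt{\log n}$, where $\gamma=(p-q)/(p+q)$. Linear corrected propagation attains this bound up to the value of $c$. The proof does not use locality and applies to graphs of constant diameter. For dense graphs with subpolynomial graph SNR, we also determine the optimal depth to first order as a function of width and feature SNR.

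## 1 Introduction

Chen, Li, Qin and Hou (2026) analyze repeated multiplication by

$$
\widehat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

The depth-dependent term in their sufficient condition for exact recovery is

$$
\frac{\|\mu-\nu\|}{\sigma}\gtrsim\Big(\frac C\gamma\sqrt{\frac{\log n}{np}}\Big)^k\sqrt{\log n}.
$$

Wang, Baranwal and Fountoulakis (2024) obtain the same expression without the inner logarithm for an unnormalized operator. Both results concern one linear filter, and Chen et al. leave nonlinear trained layers open. We ask how much could be gained by changing both the layers and the correction.

Three natural approaches to a lower bound fail. Locality does not apply, because the correction lets every node influence every other node in one step. Spectral analysis does not apply, because a nonlinear network can send node identifiers and read individual edges. Counting bits does not suffice, because one layer already outputs more bits than there are labels.

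We instead bound how quickly information about the labels can grow. Our contributions are the following.

- **A lower bound for all global corrections.** Up to an additive width term, the information grows by at most a factor $C\gamma^2np$ per layer.
- **The exact-recovery scale.** The further factor $\sqrt{\log n}$ is necessary. In our range, the condition of Chen et al. can therefore be improved by at most $(C\log n)^{k/2}$, whatever the architecture.
- **A depth–width tradeoff.** On dense graphs, propagation by $\widehat A$ with additional random channels matches the lower bound on depth to first order.

## 2 Related Work

**Corrected propagation.** Chen et al. (2026) and Wang et al. (2024) give sufficient conditions for exact and partial recovery. Neither gives a converse.

**Limits of local message passing.** Local algorithms on block models are studied through reconstruction on trees (Kanade, Mossel and Schramm, 2016). Baranwal (2026) describes the value of depth at bounded degree in terms of the Kesten–Stigum ratio. These arguments need tree-like receptive fields. Loukas (2020) derives depth–width bounds from communication complexity for worst-case graphs.

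**Communication and functional inequalities.** Dividing a random graph among players, each holding too little to find the planted cut, is an idea from streaming lower bounds (Kapralov, Khanna and Sudan, 2015). Strong data processing in blackboard protocols appears in Braverman et al. (2016). Our passage from a Harnack inequality to an $L^2$ bound follows F.-Y. Wang (1997).

**Adaptive queries and the closest prior work.** Simchowitz, El Alaoui and Recht (2018) show that overlap with a Gaussian spike grows at most geometrically under matrix–vector queries. Kacham and Woodruff (2023) show that matrix recovery from $m$ Gaussian-noisy linear measurements per round needs $\Omega(\log(n^2/m)/\log\log n)$ rounds. Both proofs rely on linear queries and rotation invariance. We treat noiseless, possibly nonlinear aggregation on a Bernoulli graph, include node features, and reach the exact-recovery scale. In exchange, we count bits where they allow real-valued answers.

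## 3 Preliminaries

The label vector $y\in\{\pm1\}^n$ is uniform among balanced vectors. Given $y$, edges are independent, with probability $p$ inside a class and $q$ across classes. The rows of the feature matrix $X$ are independent of each other and of the graph, with law $\mathcal N(\mu,\sigma^2I)$ or $\mathcal N(\nu,\sigma^2I)$ according to the class. We assume throughout that $p>q>0$ and $p+q\le1$, and set

$$
d=\frac{n(p+q)}2,\qquad \gamma=\frac{p-q}{p+q},\qquad \kappa=\gamma^2d,\qquad \rho=\frac{\|\mu-\nu\|}{2\sigma}.
$$

Thus $\kappa\asymp\gamma^2np$ is the graph SNR. The edge set, adjacency matrix and degree matrix are $E$, $A$ and $D$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. The letter $C$ denotes absolute constants.

## 4 Main Results

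Our model restricts only how the network reads the edges.

**Definition 4.1.** A *$(k,b)$-network* knows the model parameters. Its initial state consists of $X$ and an independent random seed. In each of $k$ layers it chooses, as any measurable function of its state,

1. a commutative monoid $(\mathcal M,\oplus)$ with at most $2^{nb}$ elements, and
2. a message $m_e\in\mathcal M$ for every vertex pair $e$.

It then appends $\bigoplus_{e\in E}m_e$ to its state. The output $\hat y\in\{\pm1\}^n$ is any function of the final state. The network is *degree-aware* if its initial state also contains $D$.

A product of $n$ monoids gives ordinary message passing with $b$ bits per node, so $b$ is width times precision. At fixed-point precision this covers sum, mean, maximum and softmax-attention aggregation, with or without DropEdge. Operations on node states are free. These include stationary corrections, PairNorm, virtual nodes and global attention.

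The benchmark is the following result for $\widetilde A=\frac{n}{2|E|}A-\frac1n\mathbf 1\mathbf 1^\top$.

**Theorem 4.2 (Exact recovery for $\widetilde A$; Wang et al., 2024).** *Suppose $np\ge\log^3n$, $k=O(\log n)$ and $\kappa\ge Ck^2\log n$. After $k$ multiplications of the centered features by $\widetilde A$, the linear classifier with normal vector $\mu-\nu$ recovers $y$ with probability $1-o(1)$, provided*

$$
\rho\ge C\max\Big\{\sqrt{\tfrac{\log n}{n}},\ \big(C/\sqrt\kappa\big)^k\sqrt{\log n}\Big\}.
$$

Their entrywise estimate (Proposition 7.1) leaves a constant relative margin. Rounding as in Appendix C.2 therefore makes this a $(k,C\log n)$-network. Our first theorem is the converse.

**Theorem 4.3 (Lower bound for all networks).** *Let $\kappa\ge1$, $k\ge1$ and $b\ge\log n$. For a sufficiently large absolute constant $C_0$, put*

$$
\Xi=(C_0\kappa)^k(\rho^2+\gamma^2b).
$$

*Every $(k,b)$-network satisfies*

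$$
\text{(a)}\quad \mathbb E\Big(\frac{\langle\hat y,y\rangle}n\Big)^2\le\Xi,
\qquad
\text{(b)}\quad \mathbb P(\hat y=\pm y)\le\frac{\Xi}{\min\{\kappa,\log n\}}+\frac{C_0}{\sqrt n}.
$$

*For degree-aware networks the same bounds hold with $b+\kappa\log n$ in place of $b$.*

**Corollary 4.4 (Necessary feature SNR).** *Suppose also that $n$ is large, $\kappa\ge\log n$ and $d\ge(C_0\kappa)^{k+1}b/\log n$. Exact recovery with probability at least $1/2$ requires*

$$
\frac{\|\mu-\nu\|}{\sigma}\ge(C_0\kappa)^{-k/2}\sqrt{\log n}.
$$

**Remark 4.5.** For $b=O(\log n)$, the density condition reads $d\ge(C\kappa)^{k+1}$, with exponent $k+2$ for degree-aware networks. Wherever Theorem 4.2 also applies, the optimal feature SNR is thus $(\Theta(1)/\sqrt\kappa)^k\sqrt{\log n}$. If $d=n^\delta$ and $\kappa$ is polylogarithmic, the lower bound covers all $k\le(\delta-o(1))\log n/\log\kappa$, although the graph has constant diameter.

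**Proof roadmap and key technical estimate.** We distribute the edges among $K=O(\kappa)$ players, so that each player's graph lies well below the Kesten–Stigum threshold. One layer is simulated by one round in which all players simultaneously post their partial aggregates.

Given one player's input $W$, the labels follow a high-temperature Ising model. We use this to prove that, for every set $S$ of inputs,

$$
\log\mathbb E_z\Big(\frac{\mathbb P(W\in S\mid z)}{\mathbb P(W\in S)}\Big)^2\le1+C\gamma^2\log\frac1{\mathbb P(W\in S)}.\tag{Key}
$$

Here $z$ consists of the labels and noisy versions of their local fields. It follows that a player contributes no more information than was already public, plus $C\gamma^2$ per bit posted. Summing over players gives (a). For (b), the local fields in $z$ control how the likelihood changes under a single label swap.

The second theorem shows that width can substitute for feature signal.

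**Theorem 4.6 (Wide propagation with $\widehat A$).** *Let $C_1$ be a sufficiently large constant. Suppose $\kappa\ge C_1\log n$, $1\le k\le\log n$, and the integer $r\in[\log n,n]$ satisfies*

$$
(\kappa/C_1)^k(\rho^2+r/n)\ge1 .
$$

*Each of the following holds with probability $1-o(1)$.*

*(a) A degree-aware $(k,Cr\log n)$-network that applies $\widehat A^k$ to $r+1$ channels classifies $99\%$ of the nodes, up to a global sign.*

*(b) A $(k+2,Cr\log n)$-network outputs $\pm y$.*

**Corollary 4.7 (Optimal depth).** *Let $d=n^{\delta+o(1)}$, $b=n^{\beta+o(1)}\ge C\log^2n$ and $\rho^2=n^{-a+o(1)}$, where $0\le\beta<\delta\le1$ and $a>0$. Let $C_1\log n\le\kappa\le n^{o(1)}$. The least depth $k^*$ at which a $(k,b)$-network outputs $\pm y$ with probability at least $1/2$ satisfies*

$$
\min\{a,\delta-\beta\}-o(1)\le k^*\,\frac{\log\kappa}{\log n}\le\min\{a,1-\beta\}+o(1).
$$

*The two sides agree if $\delta=1$ or $a\le\delta-\beta$.*

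Finally, the geometric feature-noise factor in the multi-class theorem of Chen et al. also has a converse.

**Corollary 4.8 (Multi-class lower bound).** *Consider $L$ equal classes with uniformly random membership, two of whose centers are at distance $\Delta$. Suppose $\kappa'=n(p-q)^2/(L(p+q))\ge1$ and $b\ge\log n$. Every $(k,b)$-network with outputs in $[L]^n$ makes at least $\frac nL(1-\sqrt{\Xi'})$ errors in expectation, where*

$$
\Xi'=(C_0\kappa')^k\Big(\frac{\Delta^2}{4\sigma^2}+\frac{\gamma^2Lb}2\Big).
$$

## 5 Discussion and Limitations

A width restriction is necessary at every density. Suppose $\kappa\ge C_1\log n$, and retain each vertex pair with probability $C_1\log n/\kappa$. The retained graph has graph SNR $C_1\log n$ and, with high probability, maximum degree at most $m=\lceil C\gamma^{-2}\log n\rceil$. One layer reads this whole graph by keeping the $m$ smallest neighbor identifiers at each node. Running Theorem 4.6(b) offline with $r=n$ then recovers $\pm y$. Thus one layer suffices without features once $\gamma^2b\ge C\log^2n$.

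The results have three limitations. First, the constant in the base is not sharp, and on dense graphs the width terms in Theorems 4.3(a) and 4.6(a) differ by a factor $\kappa\log n$. Second, for $d=\log^Bn$ and $\kappa,b\asymp\log n$, Corollary 4.4 covers only depths $k<B-1$. Third, all access to the graph is charged. Precomputed eigenvectors and training passes on the same graph are not free in Definition 4.1.

## 6 Conclusion and Future Work

In the range of Remark 4.5, nonlinear layers and elaborate global corrections improve on linear rank-one correction by at most a constant factor per layer. It remains open to close the gap in Corollary 4.7 when $\delta<1$ and $a>\delta-\beta$, and to reach logarithmic depth at polylogarithmic degree for narrow networks.

## Appendix A Mathematical Tools

**Theorem A.1 (Donsker–Varadhan).** *If $Z'$ has the law of $Z$ and is independent of $T$, then*

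$$
\mathbb E\,g(Z,T)\le I(Z;T)+\mathbb E_T\log\mathbb E_{Z'}e^{g(Z',T)}.
$$

For symmetric $J$, let $\pi_J(x)\propto e^{x^\top Jx/2}$ on $\{\pm1\}^N$, and let $F(J)=\log\big(2^{-N}\sum_xe^{x^\top Jx/2}\big)$.

**Theorem A.2 (Eldan, Koehler and Zeitouni, 2022, Theorem 1).** *If $0\preceq J\prec I$, then under $\pi_J$ every $f$ satisfies $(1-\|J\|)\operatorname{Var}f\le\sum_u\mathbb E\operatorname{Var}(f\mid x_{-u})$.*

Adding $I/4$ to $J$ does not change $\pi_J$, and $\pi_J$ has mean zero. Hence, for $\|J\|\le1/4$, every vector $v$ and symmetric matrix $G$ satisfy

$$
\mathbb E_{\pi_J}\langle v,x\rangle^2\le2\|v\|^2,\qquad
\operatorname{Var}_{\pi_J}\big(\tfrac12x^\top Gx\big)\le2\sum_u\mathbb E\Big(\sum_{u'\ne u}G_{uu'}x_{u'}\Big)^2\le4\|G\|_F^2.\tag{1}
$$

This variance is the second derivative of $F$ at $J$ in direction $G$.

**Theorem A.3 (Maurey, 1991; Bobkov and Ledoux, 2000).** *Let $P$ have density $e^{-V}$ on a convex set, with $\nabla^2V\succeq aI$ and $a>0$.*

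*(i) Every measurable $\mathcal B$ satisfies $\mathbb E_P\exp\big(\frac a4\operatorname{dist}(\cdot,\mathcal B)^2\big)\le1/P(\mathcal B)$.*

*(ii) Every $P'$ can be coupled to $P$ with mean squared distance at most $\frac2a\mathrm{KL}(P'\|P)$.*

**Theorem A.4 (Random matrix norms).**

*(i) A symmetric $n\times n$ matrix with independent standard Gaussian entries on the edges of a graph of maximum degree $d_*$, and zeros elsewhere, has norm at most $C(\sqrt{d_*}+\sqrt{\log n})$ with probability at least $1-n^{-6}$ (Bandeira and van Handel, 2016).*

*(ii) If $d\ge\log n$, then $\|A-\mathbb E[A\mid y]\|\le C\sqrt d$ with probability $1-o(1)$ (Lei and Rinaldo, 2015).*

## Appendix B Additional Preliminaries and Lemmas

Assume the hypotheses of Theorem 4.3 and $\gamma^2\log n\le c$, where $c$ is a small absolute constant. Since $1\le\kappa\le\gamma^2n/2$, this forces $n$ to be large. Set

$$
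N=n/2,\qquad K=\lceil\kappa/c\rceil,\qquad d_*=12c/\gamma^2,
$$

and define $\theta$ by $\mathbb P(\mathcal N(\theta,1)>0)=(1+\gamma)/2$. For small $c$,

$$
\theta\le2\gamma,\qquad\theta^2\le10^{-3},\qquad\theta^2d_*\le48c\le\tfrac14,\qquad d_*\ge12\log n,\qquad K\le n.\tag{2}
$$

Generate the labels and graph as follows.

1. Partition $[n]$ uniformly into ordered pairs $(u^+,u^-)$, $u\in[N]$. Make each such pair an edge independently with probability $q$.
2. Independently assign every other vertex pair to at most one of $\Gamma_1,\dots,\Gamma_K$, choosing each with probability $(p+q)/K$.
3. Draw $x$ uniformly from $\{\pm1\}^N$ and set $y_{u^\pm}=\pm x_u$.
4. For $e=\{i,j\}\in\Gamma_\alpha$, independently draw $W_e\sim\mathcal N(\theta y_iy_j,1)$. Make $e$ an edge if $W_e>0$.

This has the required law, because $(p+q)(1\pm\gamma)/2$ equals $p$ or $q$.

Write $y=\Sigma x$, so that $\|\Sigma\|^2=2$, and let $W_\alpha=(W_e)_{e\in\Gamma_\alpha}$. For $w\in\mathbb R^{\Gamma_\alpha}$, let $[w]$ be the corresponding symmetric $n\times n$ matrix, and define

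$$
J_w=\theta\,\Sigma^\top[w]\Sigma,\qquad \mathcal C_\alpha=\{w:\theta\|[w]\|\le1/40\}.
$$

The matrix $J_w$ has zero diagonal, and $\frac12x^\top J_wx=\theta\sum_{e=\{i,j\}}w_ey_iy_j$. The set $\mathcal C_\alpha$ is convex. If $\Gamma_\alpha$ has maximum degree at most $d_*$, then

$$
\|J_w\|_F^2\le8\theta^2\|w\|^2,\qquad\|J_wx\|^2\le4\theta^2d_*\|w\|^2\le\|w\|^2,\qquad\|J_w\|\le\tfrac1{20}\ \text{ on }\mathcal C_\alpha.\tag{3}
$$

The middle bound is Cauchy–Schwarz applied to each row of $[w]$.

**Lemma B.1 (Reduction).** *Up to an additive error $O(n^{-5})$, it suffices to prove Theorem 4.3 in the following setting. The seed and the outcomes of steps 1 and 2 are fixed, and every $\Gamma_\alpha$ has maximum degree at most $d_*$. The vector $x$ is uniform. Given $x$, the variables $X,W_1,\dots,W_K$ are independent, and $W_\alpha$ has density*

$$
Z_\alpha^{-1}\exp\big(-\tfrac12\|w\|^2+\tfrac12x^\top J_wx\big)\mathbf 1_{\mathcal C_\alpha}(w),\tag{4}
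$$

*where $Z_\alpha$ does not depend on $x$. This is the Gaussian law of step 4 conditioned on an event of probability at least $1/2$.*

*Proof.* The seed and steps 1 and 2 are independent of $x$. A degree in $\Gamma_\alpha$ has mean at most $2d/K\le d_*/6$, so it exceeds $d_*$ with probability at most $2^{-d_*}\le n^{-8}$. Take a union bound over the $nK$ degrees.

The matrix $\operatorname{diag}(y)[W_\alpha]\operatorname{diag}(y)$ has independent $\mathcal N(\theta,1)$ entries on $\Gamma_\alpha$, whatever $x$ is. Hence $\mathbb P(W_\alpha\in\mathcal C_\alpha\mid x)$ does not depend on $x$. By Theorem A.4(i) and (2), with probability at least $1-n^{-6}$,

$$
\theta\|[W_\alpha]\|\le\theta^2d_*+C\theta\sqrt{d_*}\le1/40 .
$$

Conditioning on all $K$ of these events preserves the uniform law of $x$ and the conditional independence. ∎

We work in this setting for the rest of Appendix B. With independent $\xi_\alpha\sim\mathcal N(0,I_N)$, define

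$$
\varphi_\alpha=J_{W_\alpha}x+\xi_\alpha,\qquad z_\alpha=(x,\varphi_\alpha).
$$

Write $P_\alpha(\cdot)$, $P_\alpha(\cdot\mid x)$ and $P_\alpha(\cdot\mid z_\alpha)$ for the marginal and conditional laws of $W_\alpha$. Let $x^u$ be $x$ with coordinate $u$ flipped. The next two lemmas concern a single $\alpha$, which we omit.

**Lemma B.2 (Key estimate).** *If $P(S)>0$, then $L_S(z)=P(S\mid z)/P(S)$ satisfies*

$$
\log\mathbb E\,L_S(z)^2\le1+384\,\theta^2\log\frac1{P(S)}.
$$

*Proof.* By (4), $P$ has density proportional to $\exp(-\|w\|^2/2+F(J_w))$ on $\mathcal C$. By (1) and (3), the Hessian of $w\mapsto F(J_w)$ is at most $32\theta^2I\preceq I/2$. Thus Theorem A.3 applies to $P$ with $a=1/2$.

Let $Q_w$ be the law of $z$ given $W=w$. Under $Q_w$ we have $x\sim\pi_{J_w}$ and $\varphi\sim\mathcal N(J_wx,I)$. Take $w,w'\in\mathcal C$, and put $J=J_w$ and $G=J_w-J_{w'}$. Integrating out $\varphi$ gives

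$$
\int\frac{Q_w^2}{Q_{w'}}=\sum_x\frac{\pi_J(x)^2}{\pi_{J-G}(x)}e^{\|Gx\|^2}=\exp\big(F(J+G+2G^2)+F(J-G)-2F(J)\big).
$$

Since $\|J\|\le1/20$ and $\|G\|\le1/10$, all these matrices have norm below $1/4$. By (1),

$$
F(J+G+2G^2)-F(J+G)=\int_0^1\mathbb E_{\pi_{J+G+2sG^2}}\|Gx\|^2\,ds\le2\|G\|_F^2
$$

and

$$
F(J+G)+F(J-G)-2F(J)\le4\|G\|_F^2 .
$$

Together with (3), this yields

$$
\int Q_w^2/Q_{w'}\le\exp\big(48\theta^2\|w-w'\|^2\big).\tag{5}
$$

Let $f\ge0$ satisfy $\mathbb Ef(z)^2=1$. By Markov's inequality, $\mathcal B=\{w'\in\mathcal C:\mathbb E_{Q_{w'}}f^2\le2\}$ has $P(\mathcal B)\ge1/2$. Cauchy–Schwarz and (5), optimized over $w'\in\mathcal B$, give

$$
\mathbb E_{Q_w}f\le\sqrt2\exp\big(24\theta^2\operatorname{dist}(w,\mathcal B)^2\big).
$$

Since $192\theta^2\le1$, Jensen's inequality and Theorem A.3(i) give

$$
\mathbb E[fL_S]=\mathbb E[f(z)\mid W\in S]\le\sqrt2\,\Big(\mathbb E\big[e^{\operatorname{dist}(W,\mathcal B)^2/8}\mid W\in S\big]\Big)^{192\theta^2}\le\sqrt2\Big(\frac2{P(S)}\Big)^{192\theta^2}.
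$$

Take $f=L_S/(\mathbb EL_S^2)^{1/2}$ and use $(1+384\theta^2)\log2\le1$. ∎

**Lemma B.3 (Single flips).** *For every $x$ and every $S$ with $P(S)>0$,*

$$
\sum_u\Big(\log\frac{P(S\mid x)}{P(S\mid x^u)}\Big)_+^2\le C\,\mathcal D,\qquad \mathcal D=\mathrm{KL}\big(\operatorname{Law}(\varphi\mid x,W\in S)\,\big\|\,\operatorname{Law}(\varphi\mid x)\big).
$$

*Proof.* Condition on $x$ throughout. By (4), $P(\cdot\mid x^u)$ has density $e^{-2x_u(J_wx)_u}$ relative to $P(\cdot\mid x)$. Put $R_u(\varphi)=e^{-2x_u\varphi_u-2}$. Averaging over $\xi$ shows that $\mathbb E[R_u\mid W]$ equals this density. Therefore

$$
\mathbb ER_u=1,\qquad\mathbb E[R_u\mid W\in S]=\frac{P(S\mid x^u)}{P(S\mid x)},\qquad\mathbb ER_u^2\le2e^4e^{8\theta^2d_*}\le C.
$$

For the last bound, the flip moves at most $2d_*$ Gaussian means by $2\theta$ each. The factor $2$ pays for conditioning on $\mathcal C$, and $e^4$ comes from $\xi$.

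The law of $(W,\xi)$ satisfies Theorem A.3 with $a=1$. Tilt it by the density $P(S\mid z)/P(S\mid x)$, which is a function of $\varphi$. The tilted law has divergence $\mathcal D$ from the original. By (3), the map $(w,\xi)\mapsto J_wx+\xi$ is $\sqrt2$-Lipschitz. Hence we can couple $\varphi\sim\operatorname{Law}(\varphi\mid x)$ and $\varphi'\sim\operatorname{Law}(\varphi\mid x,W\in S)$ with $\mathbb E\|\varphi-\varphi'\|^2\le4\mathcal D$.

Jensen's inequality under the probability weight $R_u(\varphi)$ gives

$$
\log\frac{P(S\mid x)}{P(S\mid x^u)}=-\log\mathbb E\big[R_u(\varphi)e^{-2x_u(\varphi_u'-\varphi_u)}\big]\le2\,\mathbb E\big[R_u(\varphi)|\varphi'_u-\varphi_u|\big].
$$

By Cauchy–Schwarz, the square of the right side is at most $C\,\mathbb E(\varphi_u'-\varphi_u)^2$. Sum over $u$. ∎

**The protocol.** Player $\alpha$ holds $W_\alpha$. In round $0$ the features are published. If the network is degree-aware, each player also posts the degree sequence $M^0_\alpha$ of its own edges, and we set $b_0=\log n$. Otherwise $M_\alpha^0$ is empty and $b_0=0$. In round $t\ge1$, all players simultaneously post

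$$
M^t_\alpha=\bigoplus_{e\in\Gamma_\alpha:\,W_e>0}m_e,
$$

using the messages of layer $t$. Let $\Pi_t$ be everything published through round $t$, with $\Pi_{-1}$ empty. The edges from step 1 are fixed, so by induction $\Pi_t$ determines the network's state after layer $t$.

Let $S_\alpha^t\subseteq\mathcal C_\alpha$ be the set of inputs on which player $\alpha$, shown the recorded earlier rounds, would post the recorded $M_\alpha^0,\dots,M_\alpha^t$. This set is determined by $(\Pi_{t-1},M^t_\alpha)$, and $S_\alpha^{-1}=\mathcal C_\alpha$. Given $X$, a transcript occurs exactly when $W_\alpha\in S_\alpha^t$ for all $\alpha$. This gives the rectangle property:

> **(R)** Given $(x,\Pi_t)$, the $W_\alpha$ are independent, with laws $P_\alpha(\cdot\mid x)$ conditioned on $S^t_\alpha$. The law of $W_\alpha$ is the same given only $(x,\Pi_{t-1},M_\alpha^t)$.

Put $I_t=I(x;\Pi_t)$, $\zeta=\rho^2+\gamma^2(b+\kappa b_0)$ and $\Xi_t=(4K)^t\zeta$.

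**Lemma B.4 (Growth of information).** *For $0\le t\le k$,*

$$
I_t+\sum_\alpha I(\varphi_\alpha;\Pi_t\mid x)\le Cn\,\Xi_t .
$$

*Proof.* Define

$$
U_\alpha^t=\mathbb E\log\frac{P_\alpha(S^t_\alpha\mid x)}{P_\alpha(S_\alpha^t)},\qquad V_\alpha^t=\mathbb E\log\frac{P_\alpha(S^t_\alpha\mid z_\alpha)}{P_\alpha(S_\alpha^t\mid x)} .
$$

By (R), $V_\alpha^t=I(\varphi_\alpha;\Pi_t\mid x)=I(\varphi_\alpha;\Pi_{t-1},M^t_\alpha\mid x)$.

**Combining players.** Given $(x,\Pi_{t-1})$, the message $M_\alpha^t$ has probability $P_\alpha(S_\alpha^t\mid x)/P_\alpha(S^{t-1}_\alpha\mid x)$. The ratio $P_\alpha(S^t_\alpha)/P_\alpha(S_\alpha^{t-1})$ is another distribution on messages, and it does not depend on $x$. Their expected divergence is $U_\alpha^t-U_\alpha^{t-1}$. Hence

$$
0\le I(x;M_\alpha^t\mid\Pi_{t-1})\le U^t_\alpha-U_\alpha^{t-1}.\tag{6}
$$

In particular $U_\alpha^t\ge U_\alpha^{-1}=0$. The items published in round $t$ are independent given $(x,\Pi_{t-1})$, so their information about $x$ is subadditive. Comparing each row of $X$ with $\mathcal N((\mu+\nu)/2,\sigma^2I)$ gives $I(x;X)\le n\rho^2/2$. Summing (6), we obtain

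$$
I_t\le n\rho^2/2+\sum_\alpha U_\alpha^t .\tag{7}
$$

**Size of the sets.** We claim that

$$
\mathbb E\log\frac1{P_\alpha(S_\alpha^t)}\le n(b_0+2tb).\tag{8}
$$

For $t=0$, the left side is $H(M^0_\alpha)\le nb_0$. For $t\ge1$, use $P_\alpha(S)\ge2^{-N}P_\alpha(S\mid x)$ and

$$
\mathbb E\log\frac1{P_\alpha(S^t_\alpha\mid x)}=\sum_{s=0}^tH(M^s_\alpha\mid x,\Pi_{s-1})\le n(b_0+tb).
$$

In particular, $U^t_\alpha+V^t_\alpha$ is finite.

**One player.** Let $T=(\Pi_{t-1},M_\alpha^t)$. The chain rule and (6) give $I(z_\alpha;T)\le I_{t-1}+U^t_\alpha+V_\alpha^t$. Apply Theorem A.1 with $g=2\log L_{S_\alpha^t}(z_\alpha)$, followed by Lemma B.2 and (8):

$$
2(U_\alpha^t+V_\alpha^t)\le I_{t-1}+U^t_\alpha+V^t_\alpha+1+384\theta^2n(b_0+2tb).
$$

Cancel $U_\alpha^t+V_\alpha^t$ and sum over $\alpha$. By (7), the quantity $\mathcal I_t=I_t+\sum_\alpha V^t_\alpha$ satisfies

$$
\mathcal I_t\le n\rho^2/2+K\big(I_{t-1}+1+384\theta^2n(b_0+2tb)\big).
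$$

Since $K\le C\kappa\le C\gamma^2n$, we get $\mathcal I_0\le Cn\zeta$ and $\mathcal I_t\le K\mathcal I_{t-1}+CKt\,n\zeta$ for $t\ge1$. Thus $\mathcal I_t\le C(t+1)^2K^tn\zeta\le Cn\Xi_t$. ∎

**Lemma B.5 (Posterior odds).** *Let $\Lambda_u^t=\log\big(\mathbb P(x\mid\Pi_t)/\mathbb P(x^u\mid\Pi_t)\big)$, evaluated at the true $x$. Then*

$$
\frac1N\sum_u\mathbb P\big(\Lambda^k_u>\tfrac12\log n\big)\le\frac{C\,\Xi_k}{\min\{\kappa,\log n\}}.
$$

*Proof.* Set

$$
\ell^t_{\alpha u}=\log\frac{P_\alpha(S_\alpha^t\mid x)}{P_\alpha(S^t_\alpha\mid x^u)},\qquad a_u^t=\sum_\alpha\mathbb E(\ell_{\alpha u}^t)_+^2 .
$$

Lemmas B.3 and B.4, with (R), give $\sum_ua_u^t\le Cn\Xi_t$.

We have $\Lambda_u^{-1}=0$. For $t\ge0$, $\Lambda^t_u$ equals $\sum_\alpha\ell_{\alpha u}^t$ plus the feature log-likelihood ratio, whose mean is $4\rho^2$. Both $\Lambda_u^t$ and $\ell_{\alpha u}^t$ change sign under $x\mapsto x^u$. For every $g\ge0$,

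$$
\mathbb E\,g(x^u,\Pi_t)=\mathbb E\big[g(x,\Pi_t)e^{-\Lambda_u^t}\big].\tag{9}
$$

Fix $u$, and let $\tau$ be the first $t$ with $|\Lambda^t_u|>1$. The event $\mathcal A=\{\tau\ge t\}$ depends on $(x,\Pi_{t-1})$ and is invariant under $x\mapsto x^u$. On this event, $|\Lambda_u^{t-1}|\le1$.

**Drift before stopping.** Since $1-s\le\log(1/s)$, any two distributions $\mathsf p,\mathsf q$ with the same finite support satisfy

$$
\mathrm{KL}(\mathsf p\|\mathsf q)\le\sum(\mathsf p-\mathsf q)\log\frac{\mathsf p}{\mathsf q}\le\mathbb E_{\mathsf p}\Big(\log\frac{\mathsf p}{\mathsf q}\Big)_+^2+\mathbb E_{\mathsf q}\Big(\log\frac{\mathsf q}{\mathsf p}\Big)_+^2 .
$$

Apply this to the laws of $M^t_\alpha$ given $(x,\Pi_{t-1})$ and $(x^u,\Pi_{t-1})$. Their log-ratio is $\ell^t_{\alpha u}-\ell_{\alpha u}^{t-1}$. The flip $x\mapsto x^u$ exchanges the two terms on the right. So (9), at time $t-1$, gives

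$$
\mathbb E\big[\mathbf 1_{\mathcal A}(\ell_{\alpha u}^t-\ell_{\alpha u}^{t-1})\big]\le(1+e)\,\mathbb E\big[\mathbf 1_{\mathcal A}(\ell_{\alpha u}^t-\ell_{\alpha u}^{t-1})_+^2\big].
$$

The squared term is at most $2(\ell^t_{\alpha u})_+^2+2(-\ell^{t-1}_{\alpha u})_+^2$. A second use of (9) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal A}(-\ell_{\alpha u}^{t-1})_+^2\big]\le e\,\mathbb E(\ell^{t-1}_{\alpha u})_+^2 .
$$

Summing over players and rounds,

$$
\mathbb E\Lambda_u^{\tau\wedge t}\le\varepsilon_u^t:=4\rho^2+C\sum_{s=0}^ta_u^s,\qquad\frac1N\sum_u\varepsilon^t_u\le C\,\Xi_t .
$$

**Tail bound.** The likelihood ratio $e^{-\Lambda_u^t}$ is a mean-one martingale for the filtration generated by $(x,\Pi_t)$. Put $h(s)=e^{-s}-1+s\ge0$. Optional stopping gives $\mathbb E\,h(\Lambda_u^{\tau\wedge t})\le\varepsilon_u^t$. Moreover, $h(s)\ge1/e$ for $|s|\ge1$, and $h(s)\ge s/2$ for $s\ge2$. Therefore

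$$
\mathbb P\big(\Lambda_u^k>\tfrac12\log n\big)\le\mathbb P(\tau\le k-1)+\mathbb P\big(\Lambda_u^{\tau\wedge k}>\tfrac12\log n\big)\le e\,\varepsilon_u^{k-1}+\frac{4\varepsilon_u^k}{\log n}.
$$

Average over $u$ and use $\Xi_{k-1}\le\Xi_k/\kappa$. ∎

## Appendix C Proofs of Main Theorems

### C.1 Proof of Theorem 4.3

If $\gamma^2\log n>c$, then $\Xi\ge C_0c\,\kappa\ge\kappa$ for large $C_0$, and both claims are trivial. Otherwise, work in the setting of Lemma B.1. Since $K\le C\kappa$ and $k\ge1$, any fixed multiple of $\Xi_k$ is at most $\Xi$ for large $C_0$. Also $\Xi_k\ge\gamma^2\ge2/n$, so the error $O(n^{-5})$ is absorbed in both claims.

**Overlap.** The vector $v=\Sigma^\top\hat y$ is a function of $\Pi_k$, and $\|v\|^2\le2n$. For an independent uniform $x'$, the sub-Gaussian bound for Rademacher sums gives $\mathbb E_{x'}\exp(\langle v,x'\rangle^2/(8n))\le\sqrt2$. Theorem A.1 and Lemma B.4 now give

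$$
\frac{\mathbb E\langle\hat y,y\rangle^2}{8n}\le I_k+1\le Cn\,\Xi_k .
$$

This proves (a).

**Exact recovery.** Let $\eta$ be the bound in Lemma B.5. By Markov's inequality, with probability at least $1-2\eta$, at least $N/2$ indices satisfy $\Lambda_u^k\le\frac12\log n$. On this event,

$$
1\ge\sum_u\mathbb P(x^u\mid\Pi_k)\ge\frac{\sqrt n}4\,\mathbb P(x\mid\Pi_k).
$$

Given $\Pi_k$, at most two values of $x$ satisfy $\Sigma x=\pm\hat y$. The probability that $x$ is one of them and has posterior mass at most $4/\sqrt n$ is at most $8/\sqrt n$. Hence $\mathbb P(\hat y=\pm y)\le2\eta+8/\sqrt n$, which proves (b). ∎

### C.2 Proof of Theorem 4.6

The algorithm is randomized subspace iteration (Halko, Martinsson and Tropp, 2011). All estimates below hold with probability $1-o(1)$.

**Spectrum.** We first derive a known form of concentration for the normalized operator (cf. Deng, Ling and Strohmer, 2021). Put $s=y/\sqrt n$ and $\mathbf d=A\mathbf 1$. We have

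$$
\mathbb E[A\mid y]=\tfrac dn\mathbf 1\mathbf 1^\top+\gamma d\,ss^\top-pI .
$$

Theorem A.4(ii) gives $\|\mathbf d-d\mathbf 1\|\le C\sqrt{nd}$, and then

$$
\Big\|A-\frac{\mathbf d\mathbf d^\top}{\mathbf 1^\top\mathbf d}-\gamma d\,ss^\top\Big\|\le C\sqrt d .
$$

Since $d\ge\kappa\ge C_1\log n$, all degrees are at least $d/2$. Consequently $\|\sqrt dD^{-1/2}s-s\|\le C/\sqrt d$. Multiplying the matrix above by $D^{-1/2}$ on both sides gives $\|\widehat A-\gamma ss^\top\|\le C/\sqrt d$.

By the Weyl and Davis–Kahan inequalities, the top eigenvalue $\lambda$ lies in $[\gamma/2,2\gamma]$ and has a unit eigenvector $v$ with $\|v-s\|\le C/\sqrt\kappa$. All other eigenvalues have modulus at most $C/\sqrt d$.

**Part (a).** By adding noise to the features we may assume $\rho\le1$. Centering and projecting them gives $\rho y+g_0$, with $g_0$ standard Gaussian. Append $r$ independent standard Gaussian columns to form a matrix $Y$. Then $\|Y\|\le C\sqrt n$, and

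$$
\lambda^{-k}\widehat A^kY=vv^\top Y+Z,\qquad\|Z\|\le(C/\sqrt\kappa)^k\sqrt n .
$$

Given the graph and labels, $Y^\top v$ is Gaussian with identity covariance and mean of norm at least $\rho\sqrt n/2$. Chebyshev's inequality gives $\|Y^\top v\|^2\ge(n\rho^2+r)/8$. For large $C_1$, the hypothesis implies $\|Z\|\le10^{-3}\|Y^\top v\|$. By Wedin's theorem, the top left singular vector of $\widehat A^kY$ is within $0.1$ of $\pm s$. Its signs therefore have at most $n/100$ errors.

**Precision.** Iterate $\gamma^{-1}\widehat A$, which has norm at most $2$. Since $2^k\le n$, both the entries and the amplification of rounding errors are polynomial in $n$. Rounding messages to multiples of $n^{-C}$ changes $Z$ by at most $1/n$ in norm. The resulting integer sums can be stored modulo $n^{O(1)}$, using $O(\log n)$ bits per node and channel.

**Part (b).** Color the vertex pairs red or blue by independent fair coins. The red edges form a CSBM with parameters $p/2$ and $q/2$. Use one layer for its degrees and $k$ layers for the procedure in (a), enlarging $C_1$ as needed. This gives $\tilde y$ with at most $n/100$ errors, say relative to $+y$. In the last layer, output at node $i$ the sign of

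$$
\sum_{j:\{i,j\}\text{ blue}}\Big(A_{ij}-\frac dn\Big)\tilde y_j .
$$

Condition on the labels, the coloring and everything used to compute $\tilde y$. The summands are then independent and bounded by $1$. Every node has at least $0.45n$ blue pairs, so $y_i$ times the sum has mean at least $0.4\gamma d$ and variance at most $2d$. Bernstein's inequality bounds the error probability by $e^{-\kappa/C}\le n^{-2}$. A union bound finishes the proof. ∎

### C.3 Proofs of the Corollaries

**Corollary 4.4.** Take $C_0\ge8$. Since $\gamma^2=\kappa/d$, the density condition gives $(C_0\kappa)^k\gamma^2b\le\frac18\log n$. Theorem 4.3(b) then forces $(C_0\kappa)^k\rho^2\ge\frac14\log n$. ∎

**Corollary 4.7.** Success requires $\Xi\ge1$. We have $\rho^2+\gamma^2b=n^{-\min\{a,\delta-\beta\}+o(1)}$ and $\log(C_0\kappa)\sim\log\kappa$, which gives the lower bound. For the upper bound, apply Theorem 4.6(b) with $r=\lfloor b/(C\log n)\rfloor$. The two extra layers are negligible because $\log n/\log\kappa\to\infty$. ∎

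**Corollary 4.8.** Reveal the other $L-2$ classes. Their features and all edges touching them are independent of how the remaining $2n/L$ nodes are split, so they can be treated as part of the seed. What remains is a $(k,Lb/2)$-network on a binary CSBM with graph SNR $\kappa'$ and $\rho=\Delta/(2\sigma)$. Set $\hat y_i=1$ exactly when node $i$ is assigned to the first of the two classes. The number of errors is at least $\frac nL(1-O)$, where $O$ is the normalized overlap on these nodes. Theorem 4.3(a) gives $\mathbb E\,O\le\sqrt{\Xi'}$. ∎
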